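# Universal generalization ability of incoherent machines learning from noisy labels and queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study on-line learning of a general classifier with $d$ locally identifiable parameters, under a Lipschitz-type regularity condition, when labels are flipped at a known rate $\lambda<1/2$. We assume small *coherence*, a number that measures how often two inputs near the decision boundary constrain the same direction in parameter space. The number of examples $n$ tends to infinity first, and the coherence then tends to zero. In this limit the Bayes generalization error is $B(\lambda)d/n$, where $B(\lambda)$ is the coefficient of the simple perceptron. If better labels can be bought at a fixed price, the least expected total of mistakes and payments over all students is $Vd\ln n$. The constant $V$ is explicit, is independent of the architecture and the input distribution, and is attained by a threshold rule. The main tool is a central limit theorem that needs no convexity: for any bounded signal observed in Gaussian noise, most posterior marginals along an incoherent frame are nearly Gaussian, on average over the noise level. We verify small coherence for reversed-wedge perceptrons and parity machines with positive log-concave input densities, and for regular deep networks with rotation-invariant inputs whose narrow first layer holds most of the parameters.

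## I. Introduction

Statistical mechanics has produced many exact learning curves, each for a particular architecture and input distribution. Some of the coefficients keep returning. Kinouchi and Caticha [1] found the error $0.883/\alpha$ for an optimized on-line perceptron, where $\alpha$ is the number of examples per parameter. The same number appeared for tree committee and parity machines [2].

Inoue, Nishimori and Kabashima [3] found it again for the reversed-wedge output $\mathrm{sgn}[v(a-v)(a+v)]$. It is independent of the width $a$, although the classical learning rules depend strongly on $a$. They also located the most useful examples and proposed that queries be moved adaptively. Half of this coefficient, $0.442$, is the Bayes-optimal value for the simple perceptron [4], and the factor of two persists under label noise [5].

These coincidences raise two questions. Does the best possible learning curve depend on the architecture at all? Does the best way of placing queries depend on it?

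For general noiseless machines, Amari [6] obtained the universal law $d/n$ for the entropic loss. For the probability of error there are annealed estimates [7] and bounds that are not sharp [8]. Rigorous exact curves are known for generalized linear models with independent input components [9], with extensions to a fixed number of hidden units [10]. Query by committee was solved for the perceptron by the replica method [11], and bounds on its information gain were proved in Ref. [12]. We know of no published exact coefficient for general architectures with noise or queries.

We show that the answer to both questions is no for regular machines of small coherence, as the number of examples tends to infinity. The statement on queries assumes that unqueried examples still carry a label that is better than a coin toss.

The main difficulty is that noise makes the posterior non-log-concave, even at the scale $1/n$. The central limit theorem for convex bodies [13] therefore does not apply. We prove a substitute that holds for every bounded distribution after a small amount of side information has been revealed. It applies in particular to the posterior produced by any adaptive student.

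Section II defines the model and states the results. Section III proves the central limit theorem. Section IV derives the learning curves, and Sec. V optimizes the queries. Section VI bounds the coherence of some networks, and Sec. VII concludes. Appendix A treats the local geometry of a regular machine.

## II. The model system and main results

### A. Regular machines and coherence

A machine is a jointly measurable family of classifiers $T_\theta(x)\in\{\pm1\}$, together with an input distribution $P$ on a standard Borel space. The parameter $\theta$ ranges over a smooth $d$-dimensional manifold. Put
$$\rho(\theta,\theta')=P(T_\theta\ne T_{\theta'}).$$
The machine is *regular* if every parameter lies in an open coordinate ball $U$ on which, for some $L\ge1$:

- **(R1)** For $\theta\in U$ and $r>0$, the inputs on which some $\theta'\in U$ with $|\theta'-\theta|\le r$ disagrees with $\theta$ lie in a set of probability at most $Lr$.
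- **(R2)** $\rho(\theta,\theta')\ge|\theta-\theta'|/L$ for $\theta,\theta'\in U$.

Continuous redundancies must thus be removed by normalization, and singular parameters must be excluded. Discrete symmetries are allowed. The teacher $\theta$ is drawn from a known prior with bounded density and compact support.

Let $\mathcal F$ be the class of absolutely continuous functions on $[0,1]$ with $f(p)=f(1-p)$, $f(0)=0$ and $f'\in L^4$. For a probability measure $\nu$ on $\mathbb R^d$ and a finite measure $\mu$ on the unit sphere, put
$$\Psi_f(\nu,\mu)=\int\mu(du)\int_{-\infty}^{\infty} f\big(\nu\{v:u\cdot v\le s\}\big)\,ds .$$

On small scales the inputs act on the parameters as random hyperplanes. The following form of this fact is proved in Appendix A by the method of Cheeger and Kleiner [14].

**Lemma 1.** *For almost every $\theta\in U$ there is a unique even measure $\mu_\theta$ on the unit sphere with the following properties. It has mass at most $Ld$ and is measurable in $\theta$.*

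*(a) $\rho(\theta+v,\theta+v')=\|v-v'\|_\theta+o(|v|+|v'|)$, where $\|v\|_\theta=\int|u\cdot v|\,d\mu_\theta$.*

*(b) Give the hyperplanes $\{v:u\cdot v=s\}$ the measure $\Lambda_\theta=\mu_\theta(du)\,ds$. As $r\to0$,*
$$N_r(v_1,\dots,v_m):=r^{-1}P(T_{\theta+rv_i}\ne T_\theta\text{ for all }i)$$
*converges, uniformly on bounded sets, to the $\Lambda_\theta$-measure of the hyperplanes that separate every $v_i$ from $0$.*

*(c) For $f\in\mathcal F$ there is a bounded measurable function $\delta_\theta(r)$, tending to $0$ as $r\to0$, such that every probability measure $\nu$ on $U$ satisfies*
$$\Big|\mathbb E_x f\big(\nu\{\theta':T_{\theta'}(x)=1\}\big)-\Psi_f(\nu,\mu_\theta)\Big|\le\delta_\theta(r)\Big(r+\frac1r\int|\theta'-\theta|^2d\nu\Big).$$

Call an even measure $\mu$ on the sphere *isotropic* if $\int uu^{\mathsf T}d\mu=I$. Its mass is then $d$. Its *coherence* is
$$\eta(\mu)=\frac1d\iint|u\cdot u'|^3\,d\mu(u)\,d\mu(u')\le1 .\tag{1}$$

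By Lewis's theorem [15] there are an invertible matrix $M$ and an isotropic $\bar\mu$ with $\|v\|_\theta=\int|u\cdot Mv|\,d\bar\mu$. They are unique up to an orthogonal map. Indeed, if two such positions are related by a positive matrix $A$, then $d=\int|Au|\,d\bar\mu\ge\operatorname{tr}A$. Likewise $d\ge\operatorname{tr}A^{-1}$, so $A=I$.

A machine *has coherence at most $\eta$* if $\eta(\bar\mu)\le\eta$ for almost every teacher. This property does not depend on the parametrization.

### B. The learning protocol

Fix known flip rates $0\le\lambda_1\le\lambda_0<1/2$. At step $k$ the student sees a fresh input $x_k\sim P$, predicts $T_\theta(x_k)$, and decides whether to query ($b_k=1$) or not ($b_k=0$). It then receives the teacher's output, flipped independently with probability $\lambda_{b_k}$. Models with a cheap and an expensive source of labels are studied in Ref. [16]. Mistakes are counted against the clean output. Memory and computation are unrestricted.

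Let $D_k$ be the history after step $k$, including the student's random choices, and put
$$p_k=\Pr\big(T_\theta(x_k)=1\mid D_{k-1},x_k\big).$$
With $h$ the binary entropy in nats, the information in the $k$th label is $g_{b_k}(p_k)$, where
$$g_b(p)=h\big(\lambda_b+(1-2\lambda_b)p\big)-h(\lambda_b).$$
Direct calculation gives
$$-g_b''(p)=\Big(p(1-p)+\frac{\lambda_b(1-\lambda_b)}{(1-2\lambda_b)^2}\Big)^{-1}\ge4(1-2\lambda_0)^2 .\tag{2}$$
Hence $g_1-g_0$ is concave, and $2(1-2\lambda_0)^2p(1-p)\le g_0\le g_1\le h$.

A *filter* is a function $w:[0,1]\to[0,1]$; a student using it queries with probability $w(p_k)$. A *loss* is a function $f$ with $|f(p)|\le\mathrm{const}\cdot p(1-p)$. Both must be Borel, continuous almost everywhere, and symmetric about $1/2$. The Bayes and Gibbs errors correspond to the losses $\min(p,1-p)$ and $2p(1-p)$. With $\Phi$ the standard normal distribution function, write
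$$[f]=\int_{-\infty}^{\infty}f(\Phi(z))\,dz .$$

### C. Results

**Theorem 1.** *Fix $0\le\lambda_1\le\lambda_0<1/2$, a filter $w$, a loss $f$ and $\varepsilon>0$. There is $\eta_0>0$, depending only on these, such that for every regular machine of coherence at most $\eta_0$ and all sufficiently large $n$,*
$$\left|\frac1{d\ln n}\sum_{k\le n}\mathbb Ef(p_k)-\frac{[f]}{[wg_1+(1-w)g_0]}\right|\le\varepsilon .\tag{3}$$
*If $w\equiv0$, then also $\big|\,(n/d)\,\mathbb Ef(p_n)-[f]/[g_0]\,\big|\le\varepsilon$.*

How large $n$ must be depends on the machine and the prior.

Two integrations by parts give $[g_0]=-\int\Phi'(z)^2g_0''(\Phi(z))\,dz$. Also $[\min(p,1-p)]=\sqrt{2/\pi}$. Without queries and with flip rate $\lambda$, the Bayes error is therefore eventually within $\varepsilon d/n$ of $B(\lambda)d/n$, where
$$B(\lambda)=\frac{\sqrt{2\pi}}{(1-2\lambda)^2}\left(\int_{-\infty}^{\infty}\frac{e^{-z^2}\,dz}{\lambda+(1-2\lambda)\Phi(z)}\right)^{-1}.\tag{4}$$
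The Gibbs coefficient is $\sqrt2\,B(\lambda)$. The value $B(0)\approx0.442$ is exactly half the coefficient in Ref. [3].

**Theorem 2.** *Fix $0\le\lambda_1\le\lambda_0<1/2$, a price $c>0$ and $\varepsilon>0$. Let $\mathcal C_n$ be the infimum, over all students, of the expected number of mistakes plus $c$ times the expected number of queries in $n$ steps. Put*
$$V=\min_{\kappa\ge0}\frac{\sqrt{2/\pi}+2c\kappa}{[g_0]+\int_{-\kappa}^{\kappa}(g_1-g_0)(\Phi(z))\,dz}.\tag{5}$$
*There is $\eta_0>0$, depending only on $\lambda_0,\lambda_1,c,\varepsilon$, such that for every regular machine of coherence at most $\eta_0$ and all sufficiently large $n$,*
$$\Big|\frac{\mathcal C_n}{d\ln n}-V\Big|\le\varepsilon .$$
*The upper bound is attained by the Bayes predictor that queries exactly when $\Phi(-\kappa)\le p_k\le\Phi(\kappa)$, for a minimizing $\kappa$.*

Some hypothesis beyond regularity is needed. Consider $d$ independent thresholds on $d$ disjoint intervals, for which the coherence is $1$. Without noise, each threshold is confined to an interval of mean probability asymptotic to $2/n$. The Bayes error on that interval is a quarter of its probability. The coefficient is thus $1/2$, which differs from $B(0)$.

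## III. Gaussian fields without convexity

For a law $\zeta$ on the line, let $\Delta(\zeta)$ be its quadratic Wasserstein distance $W_2$ from the Gaussian with the same mean and variance. Point masses count as Gaussians.

In this section $X$ is any bounded random vector in $\mathbb R^d$, and $Y_t=tX+W_t$ for an independent standard Brownian motion $W$.

**Theorem 3.** *There is a positive function $\omega$, with $\omega(\eta)\to0$ as $\eta\to0$, such that for every $d$, every bounded $X$ and every isotropic $\mu$ of coherence at most $\eta$,*
$$\int_1^2dt\int\mathbb E\,\Delta\big(\mathrm{Law}(u\cdot X\mid Y_t)\big)\,d\mu(u)\le\omega(\eta)\,d .$$

Classical results of this kind concern uniformly random directions [13,17]. Here the frame may be sparse or finite. Gaussian observations were used to reduce covariances by Eldan and by El Alaoui and Montanari [18]. We use the same process to control third cumulants, and through them the whole marginal law.

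### A. The third cumulant

Given $Y_t=y$, the law of $X$ is its prior reweighted by $\exp(y\cdot x-t|x|^2/2)$. Let $\Sigma_t$ be its covariance. Let $A_t^l$ be the matrix whose $(i,j)$ entry is its third central moment with indices $i,j,l$. The filtering equation, also known as stochastic localization [18], reads
$$d\Sigma_t=\sum_lA_t^l\,d\hat W_t^l-\Sigma_t^2\,dt,$$
where $\hat W$ is a Brownian motion. All coefficients are bounded.

We have $\mathbb E\operatorname{tr}\Sigma_1\le\mathbb E|X-Y_1|^2=d$. Taking traces gives $\mathbb E\operatorname{tr}\Sigma_t\le d$ for $t\ge1$, and $\int_1^2\mathbb E\operatorname{tr}\Sigma_t^2\,dt\le d$. Thus $G=I+\Sigma_t$ satisfies
$$\int_1^2\mathbb E\operatorname{tr}G^2\,dt\le4d .\tag{6}$$

Let $\tilde A$ be the tensor with slices $G^{-1/2}A^lG^{-1/2}$, and let $|\tilde A|$ be its Euclidean norm. By Itô's formula, the drift of $\ln\det G$ is $-\operatorname{tr}(G^{-1}\Sigma_t^2)-\frac12|\tilde A|^2$. Since $0\le\ln\det G\le\operatorname{tr}\Sigma_t$,
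$$\int_1^2\mathbb E|\tilde A|^2\,dt\le2d .\tag{7}$$

Let $k_2(u)$ and $k_3(u)$ be the second and third posterior cumulants of $u\cdot X$. Then
$$1+k_2(u)=u^{\mathsf T}Gu,\qquad k_3(u)=\langle\tilde A,\;G^{1/2}u\otimes G^{1/2}u\otimes u\rangle .$$
Multiply the second identity by $\operatorname{sgn}k_3(u)/(1+k_2(u))$, integrate, and apply the Cauchy–Schwarz inequality to the tensors. This gives
$$\int\frac{|k_3|}{1+k_2}\,d\mu\le|\tilde A|\Big(\iint\Gamma(u,u')\,|u\cdot u'|\,d\mu\,d\mu\Big)^{1/2},\qquad\Gamma=\frac{(u^{\mathsf T}Gu')^2}{(u^{\mathsf T}Gu)(u'^{\mathsf T}Gu')}.$$

Here $0\le\Gamma\le1$, and isotropy gives $\iint\Gamma\le\operatorname{tr}G^2$. By Hölder's inequality the double integral is at most $(\operatorname{tr}G^2)^{2/3}(\eta d)^{1/3}$.

Now draw $t$ uniformly from $[1,2]$ and $u$ from $\mu/d$, independently of everything else. Equations (6) and (7) and Hölder's inequality give
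$$\mathbb E\,\frac{|k_3(u)|}{1+k_2(u)}\le2^{1/2}4^{1/3}\eta^{1/6}\le3\eta^{1/6}.\tag{8}$$

### B. From one cumulant to the whole law

Let $\zeta$ be the posterior law of $u\cdot(X-Y_t/t)$, and put $K(s)=\ln\int e^{sz}\,d\zeta(z)$. Replacing $Y_t$ by $Y_t+su$ tilts the posterior by $e^{su\cdot x}$. It therefore replaces $k_2(u)$ and $k_3(u)$ by $K''(s)$ and $K'''(s)$.

The density of $W_t+su$ relative to $W_t$ has second moment at most $e^{s^2}$. An event of probability $\pi$ for $(t,u,Y_t)$ thus has probability at most $e^{s^2/2}\sqrt\pi$ after the shift. By (8), for every $s$ and every $\delta>0$,
$$\Pr\big(|K'''(s)|>\delta(1+K''(s))\big)\le e^{s^2/2}\big(3\eta^{1/6}/\delta\big)^{1/2}.\tag{9}$$

Given $t$ and $u$, the variable $u\cdot(X-Y_t/t)$ is $N(0,1/t)$. Hence $\mathbb E\int e^{z^2/4}d\zeta\le\sqrt2$. Except with probability $\sqrt2/R$, the law $\zeta$ lies in the weakly compact set
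$$\mathcal K_R=\Big\{\zeta:\int e^{z^2/4}d\zeta\le R\Big\}.$$

On $\mathcal K_R$ the quantities $\Delta$, $K''(s)$ and $K'''(s)$ are continuous. A law with $K'''(s)=0$ at every rational $s$ is Gaussian. By compactness, for each $R$ and $\varepsilon$ there are $\delta>0$ and finitely many points $s_i$ such that, on $\mathcal K_R$,
$$|K'''(s_i)|\le\delta(1+K''(s_i))\ \text{ for all }i\quad\Longrightarrow\quad\Delta(\zeta)\le\varepsilon .$$

Together with (9), this shows that $\Delta(\zeta)\to0$ in probability as $\eta\to0$, uniformly in $d$, $X$ and $\mu$. Since $\mathbb E\Delta(\zeta)^2\le2\,\mathbb E\operatorname{Var}\zeta\le2$, the convergence also holds in mean. This proves Theorem 3. ∎

### C. The information in the observation

**Lemma 2.** *Let $\mu$ be isotropic, let $\|v\|=\int|u\cdot v|\,d\mu$, and let $X'$ be an independent copy of $X$. For $t\le2$,*
$$I(X;Y_t)\le4\sqrt{d\,\mathbb E\|X-X'\|}.$$

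*Proof.* We use the identity $I(X;Y_t)=\frac12\int_0^t\mathbb E\operatorname{tr}\Sigma_s\,ds$ [19] and its scalar version. We have $\operatorname{tr}\Sigma_s=\int\operatorname{Var}(u\cdot X\mid Y_s)\,d\mu$, and conditioning only on $u\cdot Y_s$ cannot lower the mean variance. Hence
$$I(X;Y_t)\le\int I(u\cdot X;u\cdot Y_t)\,d\mu .$$

Fix $x_0$, and put $z=u\cdot(X-x_0)$ and $m=\mathbb E|z|$. Let $z_0$ be $z$ rounded toward zero. The scalar information is at most $H(z_0)+\mathbb E(z-z_0)^2$, where $H$ denotes Shannon entropy.

Comparison with the geometric law gives
$$H(|z_0|)\le\ln(1+m)+m\ln(1+1/m)\le2\sqrt m .$$
The sign of $z_0$ and the term $\mathbb E(z-z_0)^2$ each contribute at most $\min(1,m)\le\sqrt m$. The scalar information is thus at most $4\sqrt m$. Integrate over $u$, average over $x_0=X'$, and apply Jensen's inequality. ∎

## IV. Universal learning curves

Write
$$\langle z\rangle=\frac1{d\ln n}\sum_{k\le n}\mathbb Ez_k .$$
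Constants $C$ depend only on $\lambda_0$. The terms $O(\cdot)$ and $o(\cdot)$ may depend on the machine, the prior and the functions involved. They are uniform over students.

**Proposition 1.** *Let a regular machine have coherence at most $\eta$, and suppose that $\beta=\sqrt{\omega(\eta)}\le1$. For every student there are random variables $q_k\in[0,1]$ with $\mathbb E(q_k\mid D_{k-1},x_k,b_k)=p_k$, and numbers $\tau_n\ge0$, such that*
$$\langle g_b(p)\rangle=1+o(1),\tag{10}$$
$$0\le\langle g_b(p)-g_b(q)\rangle\le C\sqrt\beta+o(1),\tag{11}$$
$$\big|\langle f(q)\rangle-\tau_n[f]\big|\le5\beta\|f'\|_2+o(1)\qquad\text{for each }f\in\mathcal F.\tag{12}$$

The $q_k$ will be the predictions of an observer who has a little side information. The student never sees it. Such perturbations are a standard device in rigorous work on Bayesian inference [9].

To set up the proof, cover the support of the prior by finitely many coordinate balls with a common $L$. Fix a small $\gamma\le1/L$, to be chosen in Sec. IV B. The measures $\mu_\theta$ have bounded mass. So, up to a null set, we can cut the support into finitely many pieces of positive probability with two properties:

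- Each piece lies in one ball.
- Each piece has a reference teacher, of coherence at most $\eta$, whose measure $\mu_J$ satisfies $|\int F\,d\mu_\theta-\int F\,d\mu_J|\le\gamma$ for all $\theta$ in the piece and all 1-Lipschitz $F$ with $|F|\le1$.

Here $J$ denotes the piece containing the teacher. Let $\|\cdot\|_J$ and $M_J$ be the norm and Lewis matrix of its reference teacher. Then
$$\|v\|_J\le2\|v\|_\theta,\qquad|M_Jv|\ge\frac{\|v\|_J}{\sqrt d}\ge\frac{|v|}{L\sqrt d}.\tag{13}$$

### A. The total information

Take a maximal $1/n$-separated set in the piece $J$. Let $\hat\theta_n$ be a point of it with the fewest disagreements with the $n$ observed labels, and let $\vartheta_0$ be a point of it nearest to $\theta$. Choose $s>0$ with
$$(1-\lambda_0)e^{-s}+\lambda_0e^s=1-c_0<1 .$$

For another point $\vartheta$, let $\xi_k$ be its error indicator at step $k$ minus that of $\vartheta_0$. Given $\theta$ and the past, whatever the student does,
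$$\mathbb Ee^{-s\xi_k}\le1-c_0\rho(\vartheta,\theta)+(c_0+e^s)\rho(\vartheta_0,\theta).$$
So $\Pr(\hat\theta_n=\vartheta\mid\theta)\le\exp(-c_0n|\vartheta-\theta|/L+O(1))$. Summing over the separated set gives
$$\mathbb E|\hat\theta_n-\theta|^2=O(n^{-2}).\tag{14}$$
The prior density is bounded, so the Gaussian maximum-entropy bound yields $I(\theta;D_n)\ge I(\theta;D_n\mid J)\ge d\ln n-O(1)$.

Conversely, $I(\theta;D_n)$ is at most the entropy of the clean labels given the inputs. Describe $\theta$ to precision $1/(n\ln n)$, and then list the labels that this approximation gets wrong. This costs
$$d\ln n+O(\ln\ln n)+n\,h\big(O(1/(n\ln n))\big)=d\ln n+o(\ln n).$$
The chain rule gives $I(\theta;D_n)=\sum_{k\le n}\mathbb Eg_{b_k}(p_k)$, and (10) follows. It is a cumulative form of Amari's law [6].

### B. The side information

Epoch $j\ge0$ consists of the steps $2^j<k\le2^{j+1}$. Take $t$ uniform on $[1,2]$ and Brownian motions $W^j$, independent of each other and of the teacher and data. Put
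$$X^j=\beta2^jM_J\theta,\qquad S_j=(J,\;t,\;tX^j+W_t^j).$$
For $k$ in epoch $j$, let $\nu_k$ be the posterior given $(D_{k-1},S_j)$, and let $q_k=\nu_k\{\theta':T_{\theta'}(x_k)=1\}$. Put $q_1=p_1$.

*Proof of (11).* The side information is independent of the data given $\theta$. Hence
$$\mathbb E[g_{b_k}(p_k)-g_{b_k}(q_k)]=I(S_j;D_k\mid D_{k-1}).$$
Let $\theta_j'$ be an independent draw from the posterior given $(J,D_{2^j})$. The chain rule and Lemma 2 bound the sum of these terms over $k\le n$ by
$$H(J)+4\sum_{2^j<n}\sqrt{d\,\beta\,2^j\,\mathbb E\|\theta-\theta_j'\|_J}.\tag{15}$$

By (13) and Lemma 1(a), $\|\theta-\theta'\|_J\le3\rho(\theta,\theta')$ whenever $|\theta-\theta'|\le r(\theta)$, where $r(\theta)>0$ almost surely. By (14), $\mathbb E|\theta-\theta_j'|^2=O(4^{-j})$. The Cauchy–Schwarz inequality then gives
$$\mathbb E\|\theta-\theta_j'\|_J\le3\,\mathbb E\rho(\theta,\theta_j')+o(2^{-j}).$$

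More conditioning cannot raise the mean of $p(1-p)$. Hence $\mathbb E\rho(\theta,\theta_j')\le2\,\mathbb Ep_k(1-p_k)$ for every $k\le2^j$. Sum this over epoch $j-1$, and use (2) and (10). We obtain
$$\sum_{2^j<n}2^j\,\mathbb E\|\theta-\theta_j'\|_J\le Cd\ln n+o(\ln n).$$
Applying the Cauchy–Schwarz inequality to the sum in (15) proves (11).

*Proof of (12).* Let $F$ be a distribution function with square-integrable quantile function $Q$. For $f\in\mathcal F$, Fubini's theorem gives
$$\int f(F(s))\,ds=-\int_0^1f'(p)Q(p)\,dp .\tag{16}$$
This functional is translation invariant and $\|f'\|_2$-Lipschitz in $W_2$. On a Gaussian of standard deviation $\sigma$ it equals $\sigma[f]$.

By (13), $S_j$ determines $\theta$ up to a Gaussian error of $L^4$ norm at most $A2^{-j}$. Here $A$ depends on $L,d,\beta$ but not on $\gamma$. We fix $\gamma\le\beta/A$. The quantity $s_k=(\int|\theta'-\theta|^2d\nu_k)^{1/2}$ has $L^4$ norm at most $2A2^{-j}$. We now make three replacements.

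1. Lemma 1(c) with $r=2^{-j}$, the Cauchy–Schwarz inequality and dominated convergence give $\mathbb Ef(q_k)=\mathbb E\Psi_f(\nu_k,\mu_\theta)+o(2^{-j})$.

2. By (16), the inner integral in $\Psi_f(\nu_k,\cdot)$ is a function of $u$ whose size and Lipschitz constant are at most $\|f'\|_2s_k$. Replacing $\mu_\theta$ by $\mu_J$ therefore changes the mean by at most $2\beta2^{-j}\|f'\|_2$.

3. A linear change of variables gives $\Psi_f(\nu_k,\mu_J)=(\beta2^j)^{-1}\Psi_f(\tilde\nu_k,\bar\mu_J)$. Here $\tilde\nu_k$ is the posterior law of $X^j$, and $\bar\mu_J$ is isotropic. Apply Theorem 3 conditionally on $(D_{k-1},J)$. By (16), replacing each marginal by its Gaussian changes the mean by at most $(\beta2^j)^{-1}\omega(\eta)d\|f'\|_2=\beta d2^{-j}\|f'\|_2$.

Thus there are numbers $\sigma_k\ge0$, independent of $f$, with
$$|\mathbb Ef(q_k)-\sigma_k[f]|\le3\beta d\,2^{-j}\|f'\|_2+o(2^{-j}).$$
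Sum over $k$ and put $\tau_n=\langle\sigma\rangle$. Since $3/\ln2<5$, this proves (12) and Proposition 1. ∎

### C. Proof of Eq. (3)

Write $a_n\approx a_n'$ if $\limsup|a_n-a_n'|$ is bounded by a quantity that tends to $0$ with $\eta$ and does not otherwise depend on the machine, the prior or the student.

Equations (2) and (11) give $\langle(p-q)^2\rangle\approx0$. Equations (2), (10) and (12), with $f=p(1-p)$, give $\tau_n\le C+o(1)$. For a polynomial $f\in\mathcal F$, Taylor's formula gives
$$|\mathbb Ef(q_k)-\mathbb Ef(p_k)|\le\tfrac12\|f''\|_\infty\,\mathbb E(p_k-q_k)^2 .$$
Therefore
$$\langle f(p)\rangle\approx\tau_n[f].\tag{17}$$

For a general loss, $f/(p(1-p))$ is bounded and continuous almost everywhere. Hence $f$ lies between polynomials $f_\pm\in\mathcal F$ with $[f_+-f_-]$ as small as we wish. So (17) holds for every loss.

It remains to find $\tau_n$. The functions $g_b$ need not be losses, so we truncate them. Put
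$$g_b^R=\min\big(g_b,\,Rp(1-p)\big),\qquad e_R=\big(h-Rp(1-p)\big)_+ .$$
Then $g_b^R$ is concave and $0\le g_b-g_b^R\le e_R$. Also $e_R\in\mathcal F$, and $[e_R]\to0$ as $R\to\infty$. By Jensen's inequality,
$$\langle g_b(q)\rangle-\langle e_R(q)\rangle\le\langle g_b^R(p)\rangle\le\langle g_b(p)\rangle .$$

By Proposition 1, the left side is $\approx1-\tau_n[e_R]$ and the right side is $\approx1$. For a student using the filter $w$, Eq. (17) shows that the middle term is $\approx\tau_n[wg_1^R+(1-w)g_0^R]$. Taking $R$ large and then $\eta$ small gives
$$\tau_n[wg_1+(1-w)g_0]\approx1 .$$
Together with (17), this proves (3). ∎

### D. The learning curve without queries

For $w\equiv0$ it suffices to show that $n\,\mathbb Ef(p_n)$ converges for every polynomial $f\in\mathcal F$. The limit then equals $d\lim\langle f(p)\rangle$, and the polynomial bounds above handle a general loss. We use the classical method of convergence of likelihood ratios [20].

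First let $p_n^J$ be the prediction given $J$ as well. By symmetry, $f(p_{n+1}^J)$ is a polynomial without constant term in the posterior probability of disagreeing with the teacher. We must therefore prove convergence of
$$\mathbb E\int N_{1/n}(v_1,\dots,v_m)\,d\nu^{\otimes m},$$
where $\nu$ is the law of $v=n(\theta'-\theta)$ for $\theta'$ drawn from the posterior given $(J,D_n)$.

By (14), $\mathbb E\int|v|^2d\nu=O(1)$. Also $N_{1/n}\le L|v_1|$. Conditioning $\nu$ on the ball $|v|\le R$ thus changes the expression by $O(1/R)$, uniformly in $n$. After this conditioning the integral is a ratio bounded by $LR$:
$$\frac{\int_{|v_i|\le R}N_{1/n}(v_1,\dots,v_m)\prod_iZ_n(v_i)\,dv_i}{\big(\int_{|v|\le R}Z_n(v)\,dv\big)^m}.\tag{18}$$
Here $Z_n(v)$ is the posterior density at $\theta+v/n$ divided by that at $\theta$, and $0/0$ is read as $0$.

Fix a teacher satisfying Lemma 1 that is a Lebesgue point, with positive value, of the prior density on its piece. The prior factor in $Z_n$ is bounded and tends to $1$ in measure. The likelihood factor is a product over the examples on which $\theta+v/n$ and $\theta$ disagree. Each contributes $\lambda_0/(1-\lambda_0)$, or the reciprocal if its label was flipped.

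By Lemma 1(b), inclusion–exclusion and the Poisson limit theorem, the finite-dimensional laws of this product converge. The limit $Z(v)$ is the same product, taken over those hyperplanes of a Poisson process of intensity $\Lambda_\theta$ that separate $v$ from $0$.

On the ball, $\mathbb EZ_n(v)^2$ is bounded uniformly in $n$. Both integrals in (18) are therefore approximated in probability, uniformly in $n$, by averages over finitely many independent uniform points. Hence they converge jointly in law. The limiting denominator is positive because $Z=1$ near $0$. Bounded convergence, followed by $R\to\infty$, shows that $n\,\mathbb Ef(p_n^J)$ converges.

Finally we remove $J$. Put
$$\epsilon_k=\mathbb E(p_k-p_k^J)^2=\mathbb Ep_k(1-p_k)-\mathbb Ep_k^J(1-p_k^J).$$
By (2) and the chain rule, $\sum_k\epsilon_k\le CH(J)$. The first term on the right is nonincreasing, and the second is $A'/k+o(1/k)$ for some constant $A'$. So for $(1-\delta)n\le k\le n$,
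$$\epsilon_n\le\epsilon_k+\frac{A'\delta}{(1-\delta)n}+o(1/n).$$
Averaging over these $k$ and then letting $\delta\to0$ gives $n\epsilon_n\to0$. Taylor's formula transfers the limit from $p_n^J$ to $p_n$. This completes the proof of Theorem 1. ∎

## V. Optimized queries

We now prove Theorem 2. The threshold filter is itself a loss, with $[w]=2\kappa$. Theorem 1 applied to $f=\min(p,1-p)+cw$ gives the upper bound.

For the lower bound, put $\ell(p)=\min(p,1-p)$ and
$$\psi=\ell-Vg_0-\big(V(g_1-g_0)-c\big)_+\in\mathcal F .$$
The function $g_1-g_0$ is concave and symmetric. The positive part is therefore supported on an interval centered at $1/2$, and
$$[\psi]=\min_{\kappa\ge0}\Big\{\sqrt{2/\pi}+2c\kappa-V[g_0]-V\int_{-\kappa}^{\kappa}(g_1-g_0)(\Phi(z))\,dz\Big\}=0$$
by (5).

Any student errs at step $k$ with probability at least $\mathbb E\ell(p_k)\ge\mathbb E\ell(q_k)$. For both values of $b$ we have
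$$\ell(q)+cb\ge Vg_b(q)+\psi(q).$$
By Proposition 1, the student's cost divided by $d\ln n$ is at least
$$V\langle g_b(q)\rangle+\langle\psi(q)\rangle\ge V-CV\sqrt\beta-5\beta\|\psi'\|_2-o(1).$$
The estimate is uniform over students, including those who know $n$. This proves Theorem 2. ∎

The lower bound extends to $\lambda_0=1/2>\lambda_1$, where unqueried labels carry no information. A student can always discard such labels, and $1/V$ is continuous as $\lambda_0\to1/2$. We have not proved the matching upper bound in that case.

Inoue, Nishimori and Kabashima [3] found that, late in learning, the useful examples gather at the sign changes of the wedge. Theorem 2 specifies how wide a band of uncertain examples should be queried. Measured by the posterior probability $p_k$, the same band is asymptotically optimal for all regular machines as the coherence vanishes.

Query by committee [11] is the filter $w=2p(1-p)$. For clean answers and any $\lambda_0<1/2$, Theorem 1 gives the limiting information per query $[wh]/[w]\approx0.523$ nats, again independently of the architecture.

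## VI. Coherence of non-monotonic and multilayer networks

In this section $C$ denotes absolute constants.

### A. Log-concave inputs

**Proposition 2.** *Let the input have a positive log-concave density on $\mathbb R^N$, $N\ge2$. The following machines are regular and have coherence at most $CN^{-1/6}$:*

*(a) the reversed wedge $\mathrm{sgn}[v(a-v)(a+v)]$, with $v=\theta\cdot x$, $|\theta|=1$ and any fixed $a>0$;*

*(b) the parity machine $\prod_{i\le K}\mathrm{sgn}(\theta_i\cdot x)$, with any number of pairwise nonparallel unit vectors $\theta_i$.*

*Proof.* The decision boundary is a finite union of planes. A parameter change of size $r$ affects only inputs within $O(r|x|)$ of them. The density decays exponentially, so (R1) holds. Considering a bounded patch of each plane away from the others gives (R2).

In case (a), integration across the three planes gives $\|v\|_\theta=\sum_{i=1}^3\mathbb E|\xi_i\cdot v|$. Here $\xi_i$ is a linear image of the input conditioned on the $i$th plane, so it is log-concave. Borell's inequality [21] gives $\mathbb E|\xi_i\cdot v|^3\le C(\mathbb E|\xi_i\cdot v|)^3$.

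Pass to Lewis coordinates. Then $\bar\mu$ is the symmetrization of $\sum_i\mathbb E\big[|\xi_i|\,\delta_{\xi_i/|\xi_i|}\big]$. For unit $v$ we have $\|v\|_\theta\le\sqrt d$, so $\sum_i\mathbb E|\xi_i\cdot v|^3\le Cd^{3/2}$.

The part of $\bar\mu$ with $|\xi_i|\le d^{5/6}$ has mass at most $3d^{5/6}$. Since $\int|u\cdot u'|^3d\bar\mu(u')\le1$, it contributes at most $3d^{-1/6}$ to (1). On the remaining part,
$$\int|u\cdot v|^3d\bar\mu(u)\le Cd^{3/2}/d^{5/3}=Cd^{-1/6}.$$
Since $d=N-1$, this proves (a).

In case (b), the norm is a direct sum of $K$ norms of the same kind, each with one plane. The coherence is the average of their coherences. ∎

### B. Networks of arbitrary depth

**Proposition 3.** *Let the input be rotation invariant in $\mathbb R^N$. Consider a regular machine $T_\theta(x)=F_\vartheta(Wx)$, where $W$ is a $K\times N$ matrix of rank $K<N$ and $\vartheta\in\mathbb R^m$. Suppose that the parameters $(W,\vartheta)$ range over a submanifold invariant under $W\mapsto WO$ for orthogonal $O$. Then the coherence is at most*
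$$\frac{4(K^2+m)}{K(N-K)}+\frac C{\sqrt{N-K}}.$$

*Proof.* The tangent space is $E_0\oplus E_1$. The space $E_1=\mathbb R^K\otimes\mathbb R^{N-K}$ consists of the changes of $W$ orthogonal to its row space, and $\dim E_0\le K^2+m$.

The orthogonal maps fixing the rows of $W$ act trivially on $E_0$ and preserve $\|\cdot\|_\theta$. By uniqueness they preserve the Lewis inner product and $\bar\mu$. Hence $E_0\perp E_1$. After a change of basis in $\mathbb R^K$, the inner product on $E_1$ is the Frobenius product.

Write $u=(u_0,u_1)$. Isotropy gives $\iint|u_0\cdot u_0'|^3\le\dim E_0$. By invariance we may replace $u_1\cdot u_1'$ by $\operatorname{tr}(AO)$, where $A=u_1^{\mathsf T}u_1'$ has Frobenius norm $|A|\le1$ and $O$ is Haar distributed. We have
$$\mathbb E(\operatorname{tr}AO)^2=\frac{|A|^2}{N-K},\qquad\mathbb E|\operatorname{tr}AO|^3\le\frac{C|A|^3}{(N-K)^{3/2}},$$
the second by concentration on the orthogonal group [22]. Therefore
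$$\iint|u_1\cdot u_1'|^3\le\frac C{\sqrt{N-K}}\iint(u_1\cdot u_1')^2\le\frac{Cd}{\sqrt{N-K}}.$$
Now use $|x+y|^3\le4|x|^3+4|y|^3$ and $d\ge K(N-K)$. ∎

The bound tends to zero when $K=o(N)$ and $m=o(KN)$. The later layers and their activation functions matter only through regularity and the parameter count.

## VII. Conclusion

We have shown that the independence of the wedge width seen in Ref. [3] has a general counterpart for Bayes learning. For regular machines of small coherence, the large-sample error under label noise depends to leading order only on the number of parameters and the noise rate. When unqueried labels retain some information, the optimal balance between mistakes and queries is universal as well.

Two facts account for this. Every student gains $d\ln n$ nats from $n$ examples, to leading order. The posterior fields are nearly Gaussian once a little side information is given, and this fixes the rate at which information is converted into mistakes.

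The results have limits. The number of examples tends to infinity before the coherence tends to zero, and the modulus $\omega$ comes from compactness. The students keep the whole posterior. We have not shown that a rule keeping only one weight vector attains $2B(\lambda)$ for a general machine.

## Appendix A: Derivation of the local hyperplane measure

We prove Lemma 1. By (R1), the map $\theta\mapsto T_\theta$ is Lipschitz into the metric space defined by $\rho$. Kirchheim's theorem [23] states that such a map satisfies the expansion in (a) at almost every $\theta$, with some seminorm $\|\cdot\|$. By (R1) and (R2), $|v|/L\le\|v\|\le L|v|$. Fix such a $\theta$.

**Limits are hyperplanes.** Each input defines a function
$$\sigma(v)=\mathbf 1\{T_{\theta+rv}(x)\ne T_\theta(x)\},\qquad v\in\mathbb Q^d,$$
where we put $\sigma(v)=0$ if $\theta+rv\notin U$. Let $\Lambda_r$ be $r^{-1}$ times its law on $\{0,1\}^{\mathbb Q^d}\setminus\{0\}$.

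The compact open sets $\{\sigma(v)=1\}$ cover this space and have mass at most $L|v|$. Every sequence $r\to0$ thus has a subsequence along which $\Lambda_r$ converges vaguely to some $\Lambda$, and
$$\Lambda(\sigma(v)\ne\sigma(v'))=\|v-v'\| .\tag{A1}$$

For rational $v''$ on the segment $[v,v']$,
$$2\Lambda\big(\sigma(v)=\sigma(v')\ne\sigma(v'')\big)=\|v-v''\|+\|v''-v'\|-\|v-v'\|=0 .$$
So for almost every $\sigma$, both level sets are nonempty and closed under rational convex combinations. Their real convex hulls are disjoint, because a feasible rational linear system has a rational solution. A hyperplane therefore separates them, and it is unique because $\mathbb Q^d$ is dense.

A hyperplane meeting the interior of a rational simplex strictly separates two of its vertices. By (A1), $\Lambda$ is thus locally finite on hyperplanes, and those through a given point have measure zero. By continuity, the hyperplanes separating any two real points $v,v'$ have measure $\|v-v'\|$.

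**The limit is unique.** Regard $\Lambda$ as a measure on pairs $(u,s)$, invariant under $(u,s)\mapsto(-u,-s)$. Let $\chi$ be a continuous probability density of compact support, and let $\hat\chi(u,s)$ be its integral over the hyperplane $(u,s)$.

The hyperplanes separating $z$ from $z+\epsilon v$ have measure $\epsilon\|v\|$. Integrate this against $\chi(z)\,dz$, divide by $\epsilon$, and let $\epsilon\to0$. We obtain
$$\int|u\cdot v|\,\hat\chi(u,s)\,d\Lambda=\|v\| .$$

An even measure $\mu$ on the sphere is determined by its cosine transform $v\mapsto\int|u\cdot v|\,d\mu$ [24]. So the $u$-marginal of $\hat\chi\,d\Lambda$ is one fixed measure $\mu_\theta$, whatever $\chi$ and the subsequence.

Disintegrate $\Lambda=\mu_\theta(du)\,\ell_u(ds)$. For almost every $u$ we have $\int\hat\chi(u,s)\,\ell_u(ds)=1$ for a countable dense family of $\chi$, and hence for all $\chi$. Thus $\ell_u$ is Lebesgue measure.

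This proves (a), and (b) at rational points. The functions $N_r$ are $L$-Lipschitz in each argument, which gives uniform convergence. The mass of $\mu_\theta$ is at most $\sum_i\|e_i\|\le Ld$. Measurability follows because the cosine transform is continuous and injective on the compact set of even measures of mass at most $Ld$.

**Proof of (c).** Regard $\nu$ as the law of $v=(\theta'-\theta)/r$, and put $m_2=\int|v|^2d\nu$. Let $e(x)$ be the $\nu$-probability of disagreeing with $T_\theta(x)$. By the symmetry of $f$, we must compare $r^{-1}\mathbb E_xf(e)$ with its analogue for $\Lambda_\theta$.

If $e(x)>\epsilon$, then Chebyshev's inequality shows that some $v$ with $|v|\le\sqrt{m_2/\epsilon}$ disagrees at $x$. So (R1) gives $P(e>\epsilon)\le Lr\sqrt{m_2/\epsilon}$, and
$$r^{-1}\mathbb E_x\,e^{3/4}\le3L\sqrt{m_2}.\tag{A2}$$
The same bound holds for $\Lambda_\theta$, with $2Ld$ in place of $L$. Since $|f(e)|\le\|f'\|_4\,e^{3/4}$, the discrepancy divided by $1+m_2$ is bounded uniformly in $\theta$, $r$ and $\nu$.

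Approximating $f'$ in $L^4$ by polynomials and using (A2) reduces the convergence claim to the monomials $e^m$ with $m\ge1$. For these,
$$r^{-1}\mathbb E_xe^m=\int N_r\,d\nu^{\otimes m}.$$
The region $\max_i|v_i|>R$ contributes at most $Lm\,m_2/R$, both here and in the limit. Part (b) applies on the remaining region. Hence the supremum over $\nu$ of the discrepancy divided by $1+m_2$ tends to zero.

We take this supremum as $\delta_\theta(r)$. By continuity it can be taken over a countable dense set of measures on $U$, so it is measurable. ∎
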